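# The Rank of Weighted Singular Value Thresholding for a Prescribed Set of Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Singular value thresholding (SVT) returns a matrix of rank at most $r$ when its input is a rank-$r$ matrix plus an error below the threshold. We determine how far this guarantee extends to the exact minimizer of the weighted problem (WSVT) of Dutta, Gong, Li and Shah. The set of weight values is fixed, their multiplicities are free, and the weighted error $EWW^T$ has spectral norm at most a fraction $\theta<1$ of the threshold.

We show that the largest possible rank is exactly $rD$, with $D$ independent of $r$. For $\theta\ge1/2$, we give an explicit lower bound on $D$ in terms of the gaps between consecutive weights. We also prove an upper bound that matches it, leading constant included, as $\theta\to1$ and the condition number grows. With $k$ distinct weights, the largest $D$ is asymptotic to $\frac{k-1}{2\pi^2}\log^2\frac1{1-\theta}$. For the two-valued weights used in background estimation, the rank is at most $2r$ for every size of the weight if and only if $\theta\le\sqrt3/2$.

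## 1. Introduction

Given $X\in\mathbb R^{m\times n}$ and $\tau>0$, the SVT operator (Cai et al., 2010) minimizes $\frac12\|X-B\|_F^2+\tau\|B\|_*$ by replacing each singular value $\sigma$ of $X$ with $(\sigma-\tau)_+$. This formula explains why the output has low rank. If $X=X_0+E$ with $\operatorname{rank}X_0\le r$ and $\|E\|_2\le\tau$, then at most $r$ singular values survive, by Weyl's inequality.

Dutta et al. (2017) inserted a nonsingular weight $W\in\mathbb R^{n\times n}$ and studied the WSVT problem
$$\hat B=\arg\min_B\Big\{\tfrac12\|(X-B)W\|_F^2+\tau\|B\|_*\Big\}.\tag{1}$$
They proved that the iterates of an alternating direction method converge, and they used the output as the low-rank background of a video. In that application $W$ is diagonal, with a large value $\lambda$ on frames believed to be pure background and $1$ on the others. The thresholding formula no longer applies, and their analysis does not bound the rank.

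In this paper we ask for the best possible rank guarantee. Put $H=WW^T$. Problem (1) sends a matrix $E$ to zero exactly when $\|EH\|_2\le\tau$, so the natural hypothesis is
$$X=X_0+E,\qquad\operatorname{rank}X_0\le r,\qquad\|EH\|_2\le\theta\tau.\tag{2}$$
We construct examples showing that at $\theta=1$ no dimension-free bound survives, even with two weights that are arbitrarily close. For $\theta<1$, the worst case is governed by the gaps between the eigenvalues of $H$ on a logarithmic scale. Each gap contributes the area of a trapezoid, and this contribution stops growing once the gap is wide enough. Large weights therefore need not cause a large rank, whereas many well separated weights can.

After transposition, (1) is nuclear norm penalized multivariate regression (Yuan et al., 2007). Bach (2008) gave conditions for rank consistency of nuclear norm estimators. Bunea et al. (2011) observed that the tuning with the smallest error need not give the correct rank. The closest rank bound that we know is due to McRae (2024). For a general measurement operator with restricted isometry constant $\epsilon$ at rank $2r$, he proves $\operatorname{rank}\hat B\le(1+25(\epsilon+\theta)^2)r$, provided $\epsilon+\theta\le1/16$. Sharp recovery guarantees for related estimators appear in McRae and Zhang (2026) and Zhang (2026). For a weight of arbitrary condition number $\kappa$, the sparsity argument of Bickel et al. (2009) adapts to give a bound of order $r\kappa^2/(1-\theta)^2$. Our bounds are special to (1), but they allow any condition number and use the whole set of weights.

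Several of our tools are borrowed. Bounding a rank by an alternating direction implicit (ADI) iteration follows Penzl (2000) and Beckermann and Townsend (2017). Shumeli et al. (2022) applied the latter's bounds to updates of matrix square roots, which also occur in our examples. The integral in our lower bound is Newman's (1964), and our placement of zeros is in the spirit of Ganelius (1976). Operator monotonicity and the rank-one interlacing formula go back to Löwner (1934).

Section 2 reformulates the rank question. Section 3 states the main results, and Section 4 specializes them to background estimation. The remaining proofs are in Appendix A.

## 2. Reformulating the WSVT problem

Fix a set $\Lambda=\{h_1<\dots<h_k\}$ of positive numbers, with $k\ge2$, and fix $\theta\in(0,1)$. An instance $(X,W,\tau)$ of any size is *$r$-admissible* if it satisfies (2) and all eigenvalues of $H$ lie in $\Lambda$. For diagonal $W$, these eigenvalues are the squared weights.

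Let $B=U\Sigma V^T$ be a compact SVD. By the formula for the subdifferential of the nuclear norm (Watson, 1992), $B$ is the minimizer in (1) if and only if
$$(X-B)H=\tau(UV^T+Z),\qquad U^TZ=0,\quad ZV=0,\quad\|Z\|_2\le1\tag{3}$$
for some $Z$.

A *configuration of size $R$ and index $r$* is a triple $(H,V,N)$ as follows. The matrix $H$ is symmetric with eigenvalues in $\Lambda$, the matrix $V$ has $R$ orthonormal columns, and $N\in\mathbb R^{R\times R}$ is symmetric positive definite. Moreover,
$$\|Vv+HVNv\|\le\theta\|v\|\qquad(v\in\mathcal F)\tag{4}$$
for some subspace $\mathcal F\subseteq\mathbb R^R$ of codimension at most $r$.

**Lemma 1.** *Let $R\ge1$. An $r$-admissible instance with $\operatorname{rank}\hat B=R$ exists if and only if a configuration of size $R$ and index $r$ exists. The instance can be chosen with $W$ diagonal.*

*Proof.* Scale so that $\tau=1$. Equation (3) gives $(XH)^TU=V+HV\Sigma$. On $\mathcal F=\ker(X_0^TU)$ this map agrees with $(EH)^TU$, so (4) holds with $N=\Sigma$.

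Conversely, take a configuration and change basis so that $H$ is diagonal. Put $W=H^{1/2}$, $B=NV^T$ and $X=B+V^TH^{-1}$. The polar factor of $B$ is $V^T$, so (3) holds with $Z=0$. Let $\Pi$ be the orthogonal projector onto $\mathcal F$. Since $(XH)^T=V+HVN$, condition (2) holds with $E=\Pi X$ and $X_0=(I-\Pi)X$. ∎

## 3. Rank analysis

Let $D=D(\Lambda,\theta)$ be the supremum of $\operatorname{rank}\hat B$ over all $1$-admissible instances. It is at least $1$, nondecreasing in $\theta$, and unchanged by rescaling $\Lambda$.

**Theorem 2.** *The number $D$ is finite. For every $r\ge1$, the largest rank of $\hat B$ over all $r$-admissible instances is exactly $rD$.*

To evaluate $D$, define
$$L=\log\frac{4\theta}{1-\theta^2},\qquad\ell_j=\log\frac{h_{j+1}}{h_j},\qquad\kappa=\sqrt{h_k/h_1},$$
$$A=\sum_{j=1}^{k-1}\int_0^{\ell_j}(L-x)_+\,dx,\qquad S=\sum_{j=1}^{k-1}\min\{\ell_j,L\}.$$
For $L>0$, a gap with $\ell_j\le L$ contributes $\ell_jL-\ell_j^2/2$ to $A$, and every wider gap contributes $L^2/2$. Throughout, $C$ denotes an absolute constant that may change from line to line.

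**Theorem 3.** *For every $\Lambda$ and every $\theta\in[1/2,1)$,*
$$\frac A{\pi^2}\le D(\Lambda,\theta)\le\frac A{\pi^2}+C(L+S).\tag{5}$$
*Consequently, uniformly in the number and positions of the weights,*
$$1\le\frac{\pi^2D(\Lambda,\theta)}A\le1+\frac CL+\frac C{\log\kappa}.\tag{6}$$

For fixed $\Lambda$ we have $A\to\infty$ as $\theta\to1$. Thus the rank is unbounded at $\theta=1$, already for $r=1$. On the other hand, the inequalities $A\le(k-1)L^2/2$ and $S\le(k-1)L$ give a bound that does not involve $\kappa$.

**Corollary 4.** *For $k\ge2$ and $\theta\in[1/2,1)$,*
$$\frac{k-1}{2\pi^2}L^2\le\max_{|\Lambda|=k}D(\Lambda,\theta)\le\frac{k-1}{2\pi^2}L^2+CkL.$$
*The lower bound holds for every $\Lambda$ in which all ratios $h_{j+1}/h_j$ are at least $4\theta/(1-\theta^2)$.*

## 4. Application to background estimation

### 4.1 Two-valued weights

The background experiments of Dutta et al. (2017) correspond to $\Lambda=\{1,\lambda^2\}$. If $E_1$ is the error on the heavily weighted frames and $E_2$ the error on the rest, then (2) reads $\|(\lambda^2E_1\;\;E_2)\|_2\le\theta\tau$. By Theorem 2 and Corollary 4, the largest rank over all $\lambda$ is
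$$r\left(\frac1{2\pi^2}\log^2\frac1{1-\theta}+O\Big(\log\frac1{1-\theta}\Big)\right)\qquad(\theta\to1).$$
We can also locate exactly where it passes $2r$.

**Theorem 5.** *If $\theta\le\sqrt3/2$, then $D(\{1,\lambda^2\},\theta)\le2$ for every $\lambda>1$. If $\sqrt3/2<\theta<1$, then $D(\{1,\lambda^2\},\theta)\ge3$ for all sufficiently large $\lambda$.*

### 4.2 Static backgrounds

The worst case occurs even when every frame has the same background.

**Proposition 6.** *For every $\Lambda$ and $\theta\in(0,1)$, the rank $D$ is attained by a $1$-admissible instance with $W$ diagonal and all columns of $X_0$ equal.*

## 5. Conclusion and Future Research

Under (2), the rank guarantee of SVT extends to WSVT with the optimal factor $D(\Lambda,\theta)$. For $\theta\ge1/2$, this factor equals $A/\pi^2$ up to the relative error in (6).

These are worst-case results for the exact minimizer, with no limit on the dimensions or on how often a weight is repeated. We have not determined the typical rank under random errors, or the rank of the iterates of any algorithm. The second-order term in (5) also remains open.

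## Appendix A.

We need three lemmas for the upper bound and one for the examples. Write $\delta=1-\theta^2$. By a *Blaschke product of degree $d$* we mean a function
$$b(t)=\prod_{j=1}^d\frac{t-z_j}{t+z_j},\qquad z_j>0.$$
For $t>0$ it satisfies
$$-\log b(t)^2=\sum_{j=1}^dG(\log t-\log z_j),\qquad G(s)=2\log\coth\frac{|s|}2.\tag{7}$$
The function $G$ is positive and even. On $(0,\infty)$ it is strictly decreasing and strictly convex. Also $G(1)>1$, $G(s)=O(e^{-|s|})$ at infinity, and $\int_{\mathbb R}G=\pi^2$.

### A.1 Lemmas for the upper bound

Let $\theta\ge1/2$ and fix a configuration of index $1$. Membership in $\mathcal F$ is then at most one linear condition. Put $T=N^{-1}$, $P=V^THV$ and $\|y\|_P^2=y^TPy$. Whenever $Ty\in\mathcal F$, squaring (4) gives
$$\|HVy\|^2+2y^TPTy+\delta\|Ty\|^2\le0.\tag{8}$$
For such $y$ we also have
$$\|HVy\|^2\le2\|y\|_P\|Ty\|_P,\qquad\|y\|_P^2\le\|y\|\,\|HVy\|\le2\|y\|\,\|Ty\|.\tag{9}$$
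The first inequality follows from (8), and the last from (4) and the triangle inequality.

We now divide the spectrum of $T$. Set $K=\lceil\log(1/\delta)\rceil+4$, so that
$$e^{4-K}\le\delta<e^{5-K},\qquad\log(8/3)\le L\le K\le L+5.$$
Let $\beta_1<\dots<\beta_p$ be the distinct integers $\lfloor\log h\rfloor$, $h\in\Lambda$. Choose an integer $\beta_{p+1}$ larger than both $\beta_p+K$ and $\log(4\|T\|_2)$. For $1\le\nu\le p$ put
$$\gamma_\nu=\min\{\beta_{\nu+1}-\beta_\nu,K\},\qquad I_\nu=[\beta_\nu,\beta_\nu+\gamma_\nu),\qquad I'_\nu=[\beta_\nu+\gamma_\nu,\beta_{\nu+1}),$$
and put $I'_0=(-\infty,\beta_1)$. Let $\mathcal E(I)$ be the span of the eigenvectors of $T$ whose eigenvalues $u$ satisfy $\log(4u)\in I$. The spaces $\mathcal E(I_\nu)$ and $\mathcal E(I'_\nu)$ form an orthogonal decomposition of $\mathbb R^R$.

When $\nu$ is fixed, write $a=e^{\beta_\nu+1}$ (with $a=0$ for $\nu=0$) and $c=e^{\beta_{\nu+1}}$. Every element of $\Lambda$ is less than $a$ or at least $c$. On $\mathcal E(I_\nu)$ and $\mathcal E(I'_\nu)$ we have $T\preceq\frac c4I$.

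**Lemma 7.** *For $0\le\nu\le p$, $\dim\mathcal E(I'_\nu)\le K+1$.*

*Proof.* If $\nu\ge1$ and $I'_\nu$ is nonempty, then $\gamma_\nu=K$. The eigenvalues of $T$ on $\mathcal E(I'_\nu)$ are then at least $e^{\beta_\nu+K}/4\ge4a/\delta$. Hence $a\|y\|\le\frac\delta4\|Ty\|$ on this space, and the same is trivially true for $\nu=0$.

Let $\Pi$ be the spectral projector of $H$ for $[c,\infty)$. Then
$$y^TPTy\ge-\|\Pi HVy\|\,\|\Pi VTy\|-a\|y\|\,\|Ty\|.$$
For $y\in\mathcal E(I'_\nu)$ with $Ty\in\mathcal F$, inequality (8) therefore gives
$$\|\Pi HVy\|^2+\tfrac\delta2\|Ty\|^2\le2\|\Pi HVy\|\,\|\Pi VTy\|.$$
It follows that
$$\tfrac\delta2\|Ty\|^2\le\|\Pi VTy\|^2,\qquad c\|\Pi Vy\|\le\|\Pi HVy\|\le2\|\Pi VTy\|.$$

If the dimension exceeded $K+1$, some nonzero $v\in\mathcal E(I'_\nu)$ would satisfy $T^jv\in\mathcal F$ for $0\le j\le K$. Use the first inequality with $y=T^{-1}v$, and the second with $y=v,\dots,T^{K-1}v$. This gives
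$$\sqrt{\delta/2}\,\|v\|\le\|\Pi Vv\|\le(2/c)^K\|T^Kv\|\le2^{-K}\|v\|,$$
which contradicts $4^{-K}\le e^{-4}\delta$. ∎

The next lemma shows that, after a few linear conditions, the weights above a gap can be ignored.

**Lemma 8.** *For $1\le\nu\le p$, let $y_\nu\in\mathcal E(I_\nu)$ satisfy $T^jy_\nu\in\mathcal F$ for $1\le j\le\gamma_\nu+2$. Then*
$$\Big\|\sum_\nu y_\nu\Big\|_P^2\le46\sum_\nu e^{\beta_\nu}\|y_\nu\|^2.$$

*Proof.* Fix $\nu$. Every $h\in\Lambda$ satisfies $h\le a+h^2/c$. If $Ty\in\mathcal F$, then (9) gives $\|y\|_P^2\le a\|y\|^2+\frac2c\|y\|_P\|Ty\|_P$, and so
$$\|y\|_P\le\sqrt a\,\|y\|+\tfrac2c\|Ty\|_P.$$
Now let $y$ be either $y_\nu$ or $Ty_\nu$. Iterate this inequality $\gamma_\nu$ times and bound the last term by the second part of (9). Since $T\preceq\frac14e^{\beta_\nu+\gamma_\nu}I\preceq\frac c4I$ on $\mathcal E(I_\nu)$, we obtain
$$\|y\|_P\le\Big(2\sqrt a+2^{-\gamma_\nu}\sqrt{e^{\beta_\nu+\gamma_\nu}/2}\Big)\|y\|\le5e^{\beta_\nu/2}\|y\|.$$

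Put $\alpha_\nu=e^{\beta_\nu/2}\|y_\nu\|$. Then $\|y_\nu\|_P^2\le25\alpha_\nu^2$, and the first part of (9) gives
$$\|HVy_\nu\|^2\le50e^{\beta_\nu}\|y_\nu\|\,\|Ty_\nu\|\le16e^{\beta_{\nu+1}}\alpha_\nu^2.$$
For $\nu'>\nu$ we have $\beta_{\nu'}-\beta_{\nu+1}\ge\nu'-\nu-1$, so
$$|y_\nu^TPy_{\nu'}|\le\|HVy_\nu\|\,\|y_{\nu'}\|\le4e^{-(\nu'-\nu-1)/2}\alpha_\nu\alpha_{\nu'}.$$
Summing over all pairs gives the claim, because $25+8/(1-e^{-1/2})<46$. ∎

**Lemma 9.** *Let $\mathcal I\subset\mathbb Z$ be finite. Let $(\omega_i)_{i\in\mathbb Z}$ be nonnegative and zero outside $\mathcal I$, with $\sum_i|\omega_{i+1}-\omega_i|\le2|\mathcal I|$. Then there are real numbers $s_1,\dots,s_d$, with $d\le\pi^{-2}\sum_i\omega_i+C|\mathcal I|$, such that*
$$\sum_{j=1}^dG(s-s_j)\ge\omega_i+5\qquad(i\in\mathcal I,\ s\in[i,i+1]).$$

*Proof.* Whenever $\omega_i>0$, divide $[i,i+1]$ into $\lceil\omega_i/\pi^2\rceil$ equal pieces and take all $\lceil\omega_i/\pi^2\rceil+1$ division points as nodes. Fix $s\in[i,i+1]$. The sum of $G(s-\cdot)$ over the nodes is at least the sum, over all pieces, of the average of its two endpoint values.

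By convexity, this average is at least the mean of $G(s-\cdot)$ on the piece, unless $s$ is interior to the piece. At most one piece is exceptional; let its length be $\epsilon$. Its endpoint values are at least $G(\epsilon)$. Since $t\coth t$ increases, $G(t)\le G(\epsilon)+2\log(\epsilon/|t|)$ for $|t|\le\epsilon$. The mean on that piece is therefore at most $G(\epsilon)+2(1+\log2)<G(\epsilon)+4$.

Thus the sum over the nodes is at least
$$\sum_l\omega_l\,\pi^{-2}\int_l^{l+1}G(s-t)\,dt-4.$$
The coefficients of the $\omega_l$ sum to $1$ and are at most $Ce^{-|i-l|}$. The last expression is therefore at least $\omega_i-\varepsilon_i-4$, where $\varepsilon_i=C\sum_le^{-|i-l|}|\omega_i-\omega_l|$.

Since $\sum_i|\omega_i-\omega_{i+q}|\le2|q||\mathcal I|$, we have $\sum_i\varepsilon_i\le C|\mathcal I|$. For each $i\in\mathcal I$, add $\lceil\varepsilon_i\rceil+9$ copies of the node $i$. Each copy contributes at least $G(1)>1$ on $[i,i+1]$. ∎

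### A.2 The examples

Here $\theta\in(0,1)$ is arbitrary. Let $q$ be the piecewise linear function on $[h_1,h_k]$ that interpolates $h^2$ at the points of $\Lambda$. Define the compact set
$$\mathcal C=\{(t,h):\ h_1\le h\le h_k,\ t\ge\theta h_1,\ t^2=h^2-\delta q(h)\}.$$
Since $q(h)\ge h^2$, its points satisfy $0<t\le\theta h$. It contains each point $(\theta h_j,h_j)$.

**Lemma 10.** *Let $d\ge1$. Either there is a configuration of size $d+1$ and index $1$, or some Blaschke product of degree $d$ satisfies*
$$b(t)^2\le\frac{h-t}{h+t}\qquad\text{for all }(t,h)\in\mathcal C.\tag{10}$$

*Proof.* Suppose that no such product exists.

*Step 1: alternation.* Choose zeros $z_1\le\dots\le z_d$ minimizing $\max_{\mathcal C}\frac{h+t}{h-t}b(t)^2$. A minimizer exists, because moving a zero to the nearest point of $[\theta h_1,\theta h_k]$ does not increase $|b|$ on that interval. The minimum $\zeta$ exceeds $1$.

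Suppose that no maximizing point has $t\in[z_j,z_{j+1}]$. Then none has $t$ in a slightly larger closed interval. Replace the two zeros by $z_je^{-\epsilon}$ and $z_{j+1}e^\epsilon$. For small $\epsilon>0$, the objective stays below $\zeta$ on the larger interval. Outside it, every nonzero value decreases strictly, by (7) and strict convexity. This contradicts minimality.

In the same way, moving $z_1$ up or $z_d$ down shows that there are maximizing points with $t<z_1$ and with $t>z_d$. We obtain points $(t_i,p_i)\in\mathcal C$ such that
$$t_0<z_1<t_1<\dots<z_d<t_d,\qquad t_i\,\frac{1+b(t_i)^2}{1-b(t_i)^2}>p_i.\tag{11}$$

*Step 2: an operator monotone function.* The rational function $\Phi=(1+b^2)/(1-b^2)$ is odd and has degree $2d$. On the imaginary axis,
$$\Phi(\mathrm iy)=-\mathrm i\cot2\alpha(y),\qquad\alpha(y)=\sum_j\arctan(y/z_j).$$
As $y$ runs over $[0,\infty)$, the function $\alpha$ increases from $0$ to $d\pi/2$. Hence $\Phi$ has poles at $2d$ distinct points $0,\pm\mathrm iy_1,\dots,\pm\mathrm iy_{d-1},\infty$. These are all its poles, and they are simple. The finite poles have residues $1/(2\alpha')>0$, and $\Phi(t)/t\to1/(2\sum_jz_j)$ at infinity.

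Partial fractions now give $t\Phi(t)=\phi(t^2)$, where
$$\phi(x)=c_0+c_dx+\sum_{j=1}^{d-1}\frac{c_jx}{x+y_j^2},\qquad c_0,\dots,c_d>0.$$
Thus $\phi$ is operator monotone on $[0,\infty)$. It satisfies $\phi(z_j^2)=z_j$, and $\eta:=\min_i(\phi(t_i^2)-p_i)$ is positive by (11).

*Step 3: a rank-one update.* Put $\Delta=\operatorname{diag}(t_i)$ and $P=\operatorname{diag}(p_i)$. Choose $\xi>h_k+h_k^2/\eta$ and define $f\in\mathbb R^{d+1}$ by
$$f_i^2=(\xi^2-t_i^2)\frac{\prod_j(t_i^2-z_j^2)}{\prod_{l\ne i}(t_i^2-t_l^2)}.$$
The right side is positive by the interlacing in (11). The characteristic polynomial of $\Delta^2+ff^T$ equals $(x-\xi^2)\prod_j(x-z_j^2)$, since both are monic of degree $d+1$ and they agree at every $t_i^2$.

Let $M=(\Delta^2+ff^T)^{1/2}$, and let $v$ be a unit eigenvector of $M$ for $\xi$. On $v^\perp$ the matrices $M$ and $\phi(M^2)$ agree, and
$$\phi(M^2)\succeq\phi(\Delta^2)\succeq P+\eta I.$$
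Write $M-P$ in blocks with respect to $v^\perp\oplus\mathbb Rv$. The first diagonal block is at least $\eta I$, the second is at least $\xi-h_k$, and the off-diagonal block has norm at most $h_k$. By the choice of $\xi$, the Schur complement is positive. Hence $M\succ P$.

*Step 4: the configuration.* For each $i$, choose $j$ with $h_j\le p_i\le h_{j+1}$, and let $H$ be the direct sum of the resulting $d+1$ blocks $\operatorname{diag}(h_j,h_{j+1})$. Let column $i$ of $V$ be a unit vector in block $i$ with Rayleigh quotient $p_i$. Then $V^THV=P$ and $V^TH^2V=q(P)=:Q$.

Set $N=Q^{-1/2}(M-P)Q^{-1/2}\succ0$. The matrices $P$ and $Q$ commute, and $\Delta^2=P^2-\delta Q$. Therefore
$$\begin{aligned}(V+HVN)^T(V+HVN)&=I+PN+NP+NQN\\&=I+Q^{-1/2}(M^2-P^2)Q^{-1/2}\\&=\theta^2I+gg^T,\end{aligned}$$
where $g=Q^{-1/2}f$. So (4) holds with $\mathcal F=g^\perp$. ∎

### A.3 Proofs of the main results

**Proof of Theorem 3.** *(i) Upper bound.* Take a configuration of size $R$ and index $1$, with the notation of A.1. Let $\mathcal I$ be the set of integers in $\bigcup_\nu I_\nu$, and let $\Gamma=|\mathcal I|=\sum_\nu\gamma_\nu$. Note that $\Gamma\ge\gamma_p=K$. At most $1+\Gamma/K$ of the intervals $I'_\nu$ are nonempty, so Lemma 7 gives
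$$\sum_\nu\dim\mathcal E(I'_\nu)\le4\Gamma.\tag{12}$$

For an integer $i\ge\beta_1$, let $\beta(i)$ be the largest of $\beta_1,\dots,\beta_p$ not exceeding $i$, and set
$$\omega_i=\big(\beta(i)-\max\{\beta_1,i-K\}\big)_+.$$
Set $\omega_i=0$ for $i<\beta_1$. This sequence vanishes outside $\mathcal I$ and satisfies $\omega_{i+1}\ge\omega_i-1$. Its total decrease is at most $\Gamma$, so its total variation is at most $2\Gamma$. Take $s_1,\dots,s_d$ from Lemma 9, and let $b$ have the zeros $z_j=e^{s_j}/4$.

Suppose that $\log(4u)\in[i,i+1)\subseteq I_\nu$. The bounds on $\delta$ give $e^{i-K}\le\delta u/2\le19e^{\beta_\nu}$. Since $b(u)^2\le e^{-\omega_i-5}$,
$$\Big(46e^{\beta_\nu}+\frac{\delta u}2\Big)b(u)^2\le65e^{-5}e^{\max\{\beta_1,i-K\}}<h_1+\frac{\delta u}2.\tag{13}$$

We claim that $\mathcal E=\bigoplus_\nu\mathcal E(I_\nu)$ has dimension at most $d+3\Gamma$. For $x_0\in\mathcal E$, run the ADI recursion
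$$v_j=(T+z_jI)^{-1}x_{j-1},\qquad x_j=(T-z_jI)v_j\qquad(1\le j\le d),$$
so that $x_d=b(T)x_0$. Require that $Tv_j\in\mathcal F$ for every $j$. Require also that the components of $x_d$ in the spaces $\mathcal E(I_\nu)$ satisfy the hypothesis of Lemma 8. These are at most $d+3\Gamma$ linear conditions on $x_0$. If the claim fails, they have a nonzero solution.

Put $\tilde P=P+\frac\delta2T$. By (8),
$$x_{j-1}^T\tilde Px_{j-1}-x_j^T\tilde Px_j=2z_j\big(2v_j^TPTv_j+\delta\|Tv_j\|^2\big)\le0.$$
Hence $x_0^T\tilde Px_0\le x_d^T\tilde Px_d$. On the other hand, expand $x_0$ in eigenvectors of $T$. Lemma 8, inequality (13) and $P\succeq h_1I$ give
$$x_d^T\tilde Px_d<x_0^T\big(h_1I+\tfrac\delta2T\big)x_0\le x_0^T\tilde Px_0.$$
This contradiction proves the claim. Together with (12) and Lemma 9, it yields
$$R\le\pi^{-2}\sum_i\omega_i+C\Gamma.\tag{14}$$

It remains to estimate the two terms. The intervals $I_\nu$ lie in $\bigcup_j[\log h_j-1,\log h_j+K]$, so
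$$\Gamma\le K+1+\sum_j\min\{\ell_j,K+1\}\le C(L+S).$$

Next, $\omega_i$ counts the integers $l$ with $\max\{\beta_1,i-K\}<l\le\beta(i)$. For $\beta_1<l\le\beta_p$, let $\bar\beta(l)$ be the smallest $\beta_\nu\ge l$. The integer $l$ is counted exactly when $\bar\beta(l)\le i<l+K$. Therefore
$$\sum_i\omega_i=\sum_{l=\beta_1+1}^{\beta_p}\big(K-(\bar\beta(l)-l)\big)_+.$$
The first term, if present, is at most $K$. For the other terms, $(l-1,l)$ lies in $(\log h_1,\log h_k)$. From any point of $(l-1,l)$, the next $\log h_j$ to the right is within distance $\bar\beta(l)-l+2$. Comparing each term with an integral over $(l-1,l)$ gives
$$\sum_i\omega_i\le K+\sum_j\int_0^{\ell_j}(K+2-x)_+\,dx\le K+A+7\sum_j\min\{\ell_j,K+2\}.$$
The right side is at most $A+C(L+S)$. By (14) and Lemma 1, the upper bound in (5) follows. In particular, $D$ is finite.

*(ii) Lower bound.* There is no configuration of size $D+1$ and index $1$. By Lemma 10, some $b$ of degree $D$ satisfies (10).

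Let $t=\theta h_{j+1}e^{-x}$ with $0\le x\le\ell_j$. By the intermediate value theorem, $(t,h)\in\mathcal C$ for some $h\in[h_j,h_{j+1}]$. On this interval $q(h)\le h_{j+1}h$, so
$$b(t)^2\le\frac{h-t}{h+t}=\frac{\delta q(h)}{(h+t)^2}\le\frac{\delta h_{j+1}}{4t}=e^{x-L}.$$
Also $b^2\le1$ on $(0,\infty)$. Integrating (7), we conclude that
$$\pi^2D=\int_0^\infty-\log b(t)^2\,\frac{dt}t\ge\sum_j\int_0^{\ell_j}(L-x)_+\,dx=A.$$

*(iii) Relative error.* We have $A\ge LS/2$ and $S\ge\min\{L,2\log\kappa\}$. Thus $(L+S)/A\le2/S+2/L$, and (6) follows from (5). ∎

**Proof of Theorem 2.** Finiteness follows from Theorem 3 and monotonicity in $\theta$. The direct sum of $r$ extremal configurations of index $1$ has size $rD$ and index $r$.

Suppose that a configuration of index $r$ has size greater than $rD$. Then some $x\ne0$ satisfies
$$\mathcal K:=\operatorname{span}\{x,Nx,\dots,N^{D-1}x\}\subseteq\mathcal F.$$
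The space $\mathcal F$ contains no eigenvector of $N$. Indeed, $Nv=\sigma v$ with $v\neq0$ gives $\|(I+\sigma H)Vv\|>\|v\|$, contrary to (4). Hence $\mathcal K$ is not invariant under $N$, and $x,Nx,\dots,N^Dx$ are linearly independent.

Let the columns of $J$ be an orthonormal basis of their span. If $Jv\in\mathcal K$, then $JJ^TNJv=NJv$. Consequently $(H,VJ,J^TNJ)$ satisfies (4) on the hyperplane $J^T\mathcal K$. It is a configuration of size $D+1$ and index $1$, which is impossible. Lemma 1 completes the proof. ∎

**Proof of Theorem 5.** *(i)* Let $\theta\le\sqrt3/2$, and take a configuration of index $1$ for $\Lambda=\{h_1,h_2\}$. Let $\Pi$ be the spectral projector of $H$ for $h_2$, and put
$$F=V^T\Pi V,\qquad J=(I+h_2N)(I+h_1N)^{-1}.$$
Then $0\preceq F\preceq I$ and $J\succ I$. For $x=(I+h_1N)v$ we have $\|v\|\le\|x\|$ and
$$\|Vv+HVNv\|^2=x^T(I-F+JFJ)x.$$
Thus, on the subspace $\mathcal F'=(I+h_1N)\mathcal F$ of codimension at most $1$,
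$$x^T\big(JFJ-F+\tfrac14I\big)x\le0.\tag{15}$$
This form is positive definite on the spectral subspace of $F$ for $[0,1/4)$, so that subspace has dimension at most $1$.

Suppose that the spectral subspace for $[1/4,1]$ has dimension at least $2$. It then contains some $y\ne0$ with $F^{1/2}y\in\mathcal F'$. Put $M=F^{1/2}JF^{1/2}$. Using $J\succ I$, then $M\preceq M^2+\frac14I$, and then (15), we get
$$y^TFy<y^TMy\le y^T\big(F^2-\tfrac14F+\tfrac14I\big)y\le y^TFy.$$
The last step holds because $(s-1)(s-\frac14)\le0$ on $[1/4,1]$. This is a contradiction, so the configuration has size at most $2$.

*(ii)* Let $\theta>\sqrt3/2$, so that $\delta<1/4$. Suppose that $D\le2$ along a sequence $\lambda\to\infty$. Rescale to $\Lambda=\{\epsilon,1\}$ with $\epsilon\to0$. Lemma 10 gives products of degree $2$ satisfying (10). Pass to a subsequence along which both zeros converge in $[0,\infty]$.

At $t=\theta\epsilon$ and at $t=\theta$ we have $b(t)^2\le\frac{1-\theta}{1+\theta}<1$. The first condition forces one zero to tend to $0$. The second then forces the other to tend to some $z\in(0,\infty)$.

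For fixed $h\in(\delta,1]$ we have $q(h)\to h$. With $t^2=h^2-\delta h$, the limit of (10) is
$$\Big(\frac{t-z}{t+z}\Big)^2\le\frac{h-t}{h+t},\qquad\text{that is,}\qquad(h-z)^2\le\delta h.$$
Letting $h\downarrow\delta$ gives $z\le2\delta<1/2$, while $h=1$ gives $z\ge1-\sqrt\delta>1/2$. This is impossible. ∎

**Proof of Proposition 6.** Take an extremal instance with $W$ diagonal and $X_0=uf^T$. Group the columns by weight, and let $f_j$ be the corresponding blocks of $f$.

The map $X\mapsto\hat B$ is a proximal map for the norm $\|\cdot W\|_F$, so it is continuous. A small change in $f$ therefore cannot lower the rank, and we may assume that every $\|f_j\|^2$ is a positive rational. Choose an integer $s$ such that every $n_j=s\|f_j\|^2$ is an integer at least as large as the length of $f_j$.

Append zero columns to $X_0$ and $E$ so that block $j$ has $n_j$ columns of the same weight. Then multiply each block on the right by an orthogonal matrix that takes $f_j^T$ to $s^{-1/2}(1,\dots,1)$. By (3), the minimizer is padded and rotated in the same way. Its rank and $\|EH\|_2$ are unchanged, and every column of the new $X_0$ equals $s^{-1/2}u$. ∎
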